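# No Super-fast Rates for Analytic Neural Network Classifiers under the Hard Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classifiers obtained by $\ell_p$-penalized empirical risk minimization over fully connected networks with an analytic activation, such as tanh, sigmoid, Softplus, GELU or SiLU. Under the hard margin condition and additional assumptions on the minimizers, Tepakbong, Zhou and Zhou obtained rates $\mathcal O(n^{-\alpha})$ with arbitrarily large $\alpha$ for such classifiers, and asked whether exponential rates are possible. We show that smoothness and a hard margin alone do not even give $\mathcal O(1/n)$, however the classifier is tuned. For $p\le2$ and bounded depth, or for any $p$ and one hidden layer, we construct a single distribution with a $\mathcal C^\infty$ regression function, arbitrarily little label noise and linearly separated Bayes classes. On it, the least-squares classifier has excess risk $\mathcal E_n$ with $\limsup_n n\mathcal E_n=\infty$ almost surely, even if an oracle chooses the architecture, the penalty and the minimizer after seeing the sample. A histogram rule converges exponentially on the same distribution. For the logistic, exponential and hinge losses, uniform label noise already rules out every prescribed rate $o(1/n)$. The exponent $1$ is sharp for tanh and sigmoid least squares.

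## 1 Introduction

The sign of a regression function can be much easier to learn than the function itself. When $\eta(x)=\mathbb E[Y\mid X=x]$ stays away from zero, which is the *hard margin condition*, local polynomial and kernel classifiers can have exponentially small excess risk. It is natural to expect the same of neural networks.

Tepakbong, Zhou and Zhou (2026), henceforth TZZ, studied this question for the square loss with an $\ell_p$ penalty on the weights. Their Theorem 8 concerns tanh and sigmoid networks with $\eta\in\mathcal C^s$, and gives a polynomial rate whose exponent grows linearly with $s$. Rates faster than $1/n$ are called *super-fast*. At the end of their Section 3.4, they ask whether the polynomial rate can be improved to an exponential one. Their theorem also assumes that minimum-norm empirical minimizers stay bounded almost surely, and one may hope that this assumption is only technical.

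We show that it is essential. Without it, the estimator has neither exponential nor super-fast rates, on distributions that are very easy for other methods. The failure occurs simultaneously for all widths and all values of the regularization parameter.

### 1.1 Related works

Exponential rates under a hard margin were proved by Koltchinskii and Beznosova (2005) for kernel methods and by Audibert and Tsybakov (2007) for local polynomials. Later results cover stochastic gradient methods (Pillaud-Vivien et al., 2018), networks in the tangent kernel regime (Hu et al., 2022) and support vector machines (Cabannes and Vigogna, 2023). A recurring step in this literature is to show, or assume, that some regularized population minimizer has the correct sign. In our examples none does.

Minimax lower bounds under margin conditions (Massart and Nédélec, 2006; García and Petersen, 2025; Theorem 6 of TZZ) let the distribution change with $n$. They are therefore compatible with exponential convergence on each fixed distribution. Lower bounds for a fixed distribution and infinitely many $n$ were developed by Antos and Lugosi (1998) and Bousquet et al. (2021), and we borrow their device of placing rapidly decreasing masses on successive groups of points. Their bounds apply to all learners, so they do not cover our problems, which a fixed histogram rule solves exponentially fast. Hanneke and Xu (2024) study the worst choice of an empirical minimizer of the 0–1 loss. We bound the best choice along all regularization paths of a surrogate loss.

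The closest negative results are those of Long and Servedio (2010) and Ben-David et al. (2012), who show that convex surrogates can fail over linear classes in the presence of label errors. There the class cannot approximate the minimizer of the surrogate risk. Here the networks are universal approximators and the estimator can be consistent, so an obstruction is needed at every scale of complexity.

Finally, Attali (2026) uses the uniform analyticity of shallow networks with bounded coefficients to prove approximation lower bounds. We use the same property for a different purpose. Our results contrast with those for regression, where smooth activations achieve optimal rates at constant depth (Liu et al., 2026).

### 1.2 Our Contributions

- Theorem 1 gives one smooth hard-margin distribution on which the least-squares classifier, tuned by an oracle, almost surely fails to converge at rate $\mathcal O(1/n)$.
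- Theorem 2 treats a class of losses that includes the logistic and hinge losses. With uniform label noise on linearly separated data, it excludes any prescribed rate $o(1/n)$.
- Corollary 1 shows that, on these distributions, no regularized population minimizer is Bayes optimal and no fixed positive penalty is consistent.
- Theorem 3 records an upper bound $\mathcal O(n^{-1+\epsilon})$ for tanh and sigmoid networks, so the best exponent that holds for every smooth hard-margin distribution is $1$.

### 1.3 Notations

We write $|\cdot|_p$ for the $\ell_p$ (quasi-)norm and $\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\}$. Lipschitz constants refer to the Euclidean norm. The mass of an atom $x$ under a measure $\nu$ is $\nu(x)$. For a sequence of sets $(S_k)$, we put $S_{\le k}=\bigcup_{i\le k}S_i$ and $S_{>k}=\bigcup_{i>k}S_i$.

## 2 Problem setting

Let $d\ge2$ and $\mathcal X=[0,1]^d$. We observe an i.i.d. sequence from a distribution $\rho$ on $\mathcal X\times\{-1,1\}$ with marginal $\rho_X$ and regression function $\eta$. The empirical measure of the first $n$ observations is $\widehat\rho_n$. The excess risk of $f:\mathcal X\to\mathbb R$ is

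$$\mathcal E(f)=\mathbb P(\operatorname{sign}f(X)\ne Y)-\mathbb P(\operatorname{sign}\eta(X)\ne Y),$$

with $\operatorname{sign}0=0$, as in TZZ. We say that $f$ *misclassifies* $x$ if $\eta(x)f(x)\le0$. If $|\eta(X)|\ge\delta>0$ almost surely, then

$$\delta\,\rho_X(\eta f\le0)\ \le\ \mathcal E(f)\ \le\ \rho_X(\eta f\le0).\tag{1}$$

### 2.1 Hypothesis Spaces

A network of depth $L'$ with activation $\sigma$ is a function

$$f_\theta=T_{L'}\circ\sigma\circ T_{L'-1}\circ\cdots\circ\sigma\circ T_1,$$

where the $T_l$ are affine, the output is scalar, and $\theta$ lists all weights and biases. Depth $2$ thus means one hidden layer.

We fix a sequence of architectures $\mathbf a_j$, with $P_j$ parameters, and of bounds $R_j\in(0,\infty)$. The corresponding parameter sets are $\Theta_j=[-R_j,R_j]^{P_j}$. The main example is that of TZZ, where the hidden layers have width $j$ and $R_j=R_0P_j^{1/p}$.

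### 2.2 Empirical Risk Minimization

Given a loss $\ell:\mathbb R\to[0,\infty)$ and a probability measure $\nu$, let $\mathcal L_\nu(f)=\int\ell(yf(x))\,d\nu(x,y)$. For $0<p<\infty$ and $\lambda\ge0$, the penalized estimator is

$$\widehat\theta\in\operatorname*{argmin}_{\theta\in\Theta_j}\ \mathcal L_{\widehat\rho_n}(f_\theta)+\lambda|\theta|_p^p.\tag{2}$$

TZZ use the clipped square loss $\ell(t)=(1-\operatorname{clip}t)^2$. Our lower bounds use only the following property of (2).

**Definition 1.** A *competitor* of $\theta\in\Theta_j$ is a function $f_{\theta'}$ with $\theta'\in\Theta_j$ and $|\theta'|_p\le|\theta|_p$. We call $\theta$ *$\nu$-efficient* if $\mathcal L_\nu(f_\theta)\le\mathcal L_\nu(g)$ for every competitor $g$. The *oracle excess risk* is

$$\mathcal E_n^\star=\inf\{\mathcal E(f_\theta):\ j\ge1,\ \theta\in\Theta_j\text{ is }\widehat\rho_n\text{-efficient}\}.$$

Every solution of (2) is $\widehat\rho_n$-efficient, and so is every empirical minimizer under a constraint on $|\theta|_p$. A lower bound on $\mathcal E_n^\star$ therefore applies to any rule for choosing $j$, $\lambda$ and the minimizer, including rules that know $\rho$.

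### 2.3 Technical Assumptions

**(B1)** The activation $\sigma:\mathbb R\to\mathbb R$ is not affine. It extends holomorphically to a strip $|\operatorname{Im}z|<\beta$ on which $|\sigma'|\le\Lambda$, for some $\beta>0$ and $\Lambda\ge1$.

This holds for tanh, sigmoid, arctan, Softplus, GELU, SiLU and Mish. It implies that $\sigma$ is not a polynomial.

**(B2)** The depths of the $\mathbf a_j$ lie in $\{2,\dots,L\}$. Both $R_j$ and the smallest hidden width of $\mathbf a_j$ tend to infinity. Either $p\le2$ or $L=2$.

Theorem 8 of TZZ has $L=2$, so all its values of $p$ are covered. To state the assumption on the loss, define the conditional risk

$$Q_u(t)=\tfrac{1+u}2\,\ell(t)+\tfrac{1-u}2\,\ell(-t),\qquad u\in[-1,1],$$

and note that $Q_{-u}(t)=Q_u(-t)$.

**(B3)** The loss is locally Lipschitz, and for each $u\in(0,1)$ there is $t_u>0$ such that:

- (a) $\inf_{|t-t_u|\ge\varepsilon}Q_u(t)>Q_u(t_u)$ for every $\varepsilon>0$;
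- (b) $Q_u(t)\le Q_u(0)-\kappa t$ on $[0,t_u]$, for some $\kappa\in(0,1]$;
- (c) $\inf_{t\le0}\ell(t)>\ell(t_u)$;
- (d) $Q_v(t_u)-\inf Q_v=\mathcal O((v-u)^2)$ as $v\to u$.

**Remark 1.** The usual losses satisfy (B3). For the square loss, $Q_u(t)=(t-u)^2+1-u^2$ and $t_u=u$. For its clipped version, replace $t$ by $\operatorname{clip}t$. For the hinge loss, $t_u=1$ for all $u\in(0,1)$, and $Q_u(t)=1-ut$ on $[-1,1]$. For the logistic and exponential losses, $\ell$ is strictly decreasing and $Q_u$ is smooth, strictly convex and coercive. Its minimizer is a positive multiple of $\log\frac{1+u}{1-u}$, so (d) follows from Taylor's formula at $t_v$.

## 3 Main results

Our examples belong to the following class.

**Definition 2.** A distribution is *$\delta$-regular* if $\eta$ has a version in $\mathcal C^\infty(\mathcal X,[-1,1])$ and there is $r>0$ such that $\rho_X$-almost every $x$ satisfies

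$$\big(x_1\le\tfrac12\ \text{ and }\ \eta(x)\ge\delta\big)\qquad\text{or}\qquad\big(x_1\ge\tfrac12+r\ \text{ and }\ \eta(x)\le-\delta\big).$$

Such distributions are easy to learn. In a fixed grid of mesh less than $r$, each cell meets at most one Bayes class. By Hoeffding's inequality, the majority vote in each cell has expected excess risk $\mathcal O(e^{-cn})$.

### 3.1 A lower bound for least squares under oracle tuning

**Theorem 1.** *Assume (B1) and (B2), let $\ell$ be the square loss or the clipped square loss, and let $\delta\in(0,1)$. There is a $\delta$-regular distribution such that*

$$\limsup_{n\to\infty}\ n\,\mathcal E_n^\star=\infty\qquad\text{almost surely}.$$

*More precisely, there are deterministic integers $n_1<n_2<\cdots$ such that, almost surely, $\mathcal E^\star_{n_K}\ge\delta K/n_K$ for all large $K$.*

Since $\delta$ may be close to $1$, the label noise can be arbitrarily small. For the estimator in Section 3.4 of TZZ, the theorem shows that smoothness and a hard margin do not yield exponential rates.

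**Remark 2.** There is no conflict with the statement of Theorem 8 of TZZ. Their Assumption (A3) asks for an almost sure bound on the minimum-norm unpenalized empirical minimizers. In our example, arbitrarily close points receive opposite labels with positive probability, so (A3) fails already at $n=2$. Theorem 1 shows that their conclusion does not survive the removal of this assumption, whatever the width and penalty.

### 3.2 Uniform label noise and other loss functions

**Theorem 2.** *Assume (B1)–(B3). Let $\delta\in(0,1)$, and let $b_n>0$ satisfy $nb_n\to0$. There is a $\delta$-regular distribution with $|\eta(X)|=\delta$ almost surely such that*

$$\limsup_{n\to\infty}\ \mathbb E[\mathcal E_n^\star]/b_n=\infty.$$

Here the labels come from a linear classifier with a positive geometric margin, and each is flipped with the same probability $(1-\delta)/2$.

**Corollary 1.** *For the distributions constructed in Theorems 1 and 2, every $\rho$-efficient $\theta$ has $\mathcal E(f_\theta)>0$. Moreover, for each fixed $\lambda>0$ there is $c>0$ such that, almost surely for all large $n$, every solution of (2), for every $j$, has excess risk at least $c$.*

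The mechanism behind these results is analytic continuation. A network of bounded norm that is almost constant at sufficiently many points of a line is almost constant further along that line. On the $k$-th of a sequence of parallel lines, we place a finite set $A_k$ of positive points and one much rarer negative point $z_k$. Fitting $A_k$ then forces an error at $z_k$, unless the norm exceeds a threshold $C_{k+1}$.

The main difficulty is to leave no good range of norms between consecutive lines. We arrange that any norm above $C_{k+1}$ is enough to fit $A_{k+1}$ as well. An efficient network must then fit $A_{k+1}$, and the error moves to $z_{k+1}$. With a finite sample, this continues until the misclassified point has mass about $1/n$. Beyond that stage, efficient networks fit mislabeled observations.

### 3.3 Sharpness of the exponent

**Theorem 3.** *Let $\sigma$ be tanh or the sigmoid, and let $\ell$ be the clipped square loss. Let $\mathbf a_j=(d,j,1)$, with $R_j$ bounded above and below by positive multiples of positive powers of $j$. Given $\epsilon\in(0,1)$, take $j=\lceil n^{\epsilon/2}\rceil$ and $\lambda=0$ in (2). For every distribution with $\eta\in\mathcal C^\infty(\mathcal X)$ and a hard margin,*

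$$\mathbb E\,\mathcal E(f_{\widehat\theta})=\mathcal O(n^{-1+\epsilon}).$$

This follows from standard regression arguments. Together with Theorem 1, it shows that the exponent obtained by simply converting a regression bound into a classification bound cannot be improved.

## 4 Conclusion and discussion

For penalized networks with analytic activations, smoothness, a hard margin and linear separation do not imply super-fast rates. Some further condition on the marginal or the noise, or a different estimator, is needed. As is usual for lower bounds on a fixed distribution, ours hold along a subsequence of sample sizes. The distribution may depend on $\sigma$, $\ell$, $p$ and $(\Theta_j)$. We leave three questions open.

- **Marginals with a density.** Our marginals are discrete, which allows competitors to fit the heavier points exactly. We do not know whether the same lower bound can hold with a bounded density.
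- **Other networks.** The proof does not cover $p>2$ with several hidden layers, or unbounded depth. It also says nothing about ReLU: in Theorem 2, $\eta$ agrees on the support with a ReLU network having two neurons.
- **Training algorithms.** Iterates of gradient descent need not be efficient in the sense of Definition 1, so early stopping might behave differently.

## 5 Proofs

### 5.1 Preliminary results

Assume (B1) and (B2). We write $(s,h)$ for the point $(s,h,0,\dots,0)\in\mathcal X$. The first lemma supplies competitors that are exactly constant on two hyperplanes.

**Lemma 1.** *Let $B>0$, let $H=\{x_2=h\}$ and $H'=\{x_2=h'\}$ with $h\ne h'$, and let $T\subset\mathcal X\setminus(H\cup H')$ be finite. There is $C<\infty$ with the following property. For every $j$, every $\theta\in\Theta_j$ with $|\theta|_p>C$, all $c,c'\in[-B,B]$ and all $v:T\to[-B,B]$, some competitor $g$ of $\theta$ satisfies*

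$$g|_H=c,\qquad g|_{H'}=c',\qquad g|_T=v,\qquad \sup_{\mathcal X}|g|\le C.$$

*Proof.* Fix a depth $L'\in\{2,\dots,L\}$. Networks of this depth and arbitrary widths form a vector space, and precomposition with an affine map preserves the depth.

These networks are dense in the continuous functions on any compact set. For $L'=2$, this is the theorem of Leshno et al. (1993), valid for every continuous nonpolynomial $\sigma$. To add a layer, choose $b$ with $\sigma'(b)\neq0$ and compose with $t\mapsto(\sigma(b+\varepsilon t)-\sigma(b))/(\varepsilon\sigma'(b))$, which tends locally uniformly to the identity as $\varepsilon\to0$. A dense subspace of a finite-dimensional space is the whole space. Hence networks of depth $L'$ interpolate arbitrary values on any finite set.

Put $u=x_2-h$ and $u'=x_2-h'$. For a network $q$ on $\mathbb R^{d+2}$, the network

$$x\mapsto q(x,u,u')-q(x,0,u')-q(x,u,0)+q(x,0,0)$$

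vanishes on $H\cup H'$. For $x\in T$ we have $uu'\ne0$. We can therefore prescribe $q$ freely at the points $(x,u,u')$, $x\in T$, while making it vanish at the other three types of points. This gives networks $e_z$, $z\in T$, that equal $1$ at $z$ and vanish on $H\cup H'\cup(T\setminus\{z\})$.

Choose also networks $e,e'$ depending only on $x_2$, with values $(1,0)$ and $(0,1)$ respectively at $(h,h')$. Set

$$g_0=ce+c'e',\qquad g=g_0+\sum_{z\in T}\big(v(z)-g_0(z)\big)e_z.$$

Then $g$ takes the required values. As $c,c',v$ vary, these networks share one architecture and have uniformly bounded parameters.

There are finitely many depths. By (B2), there is thus $J$ such that for $j\ge J$ the networks $g$ of the appropriate depth are realized in $\Theta_j$ after padding with zeros, which leaves their norms unchanged. Choose $C$ larger than these norms, than all the $\sup_{\mathcal X}|g|$, and than $\max_{j<J}R_jP_j^{1/p}$. Then $|\theta|_p>C$ forces $j\ge J$, and $g$ is a competitor of $\theta$. ∎

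The next lemma is a finite form of analytic continuation, uniform in the width. Put $s_i=2^{-i-2}$.

**Lemma 2.** *For all $C\ge1$ and $\xi>0$, there are $I\in\mathbb N$ and $\varepsilon>0$ such that, for all $j$, all $\theta\in\Theta_j$ with $|\theta|_p\le C$, all $h\in[0,1]$ and all $c\in\mathbb R$,*

$$\max_{1\le i\le I}|f_\theta(s_i,h)-c|\le\varepsilon\quad\Longrightarrow\quad|f_\theta(1,h)-c|<\xi.$$

*Proof.* Let $F(t)=f_\theta(t,h)-c$. We first show that $F$ extends holomorphically to a strip around $\mathbb R$ on which $|F^{(m)}|\le M$, where the strip, $m\ge1$ and $M$ do not depend on $j,\theta,h,c$.

Suppose $p\le2$. Each weight matrix has operator norm at most $|\theta|_2\le C$. Also, $|\operatorname{Im}\sigma(z)|\le\Lambda|\operatorname{Im}z|$ on the strip in (B1). By induction, for $|\operatorname{Im}t|<\beta(C\Lambda)^{-L}$, the imaginary part of the $l$-th preactivation vector has Euclidean norm at most $C^l\Lambda^{l-1}|\operatorname{Im}t|<\beta$. So $F$ is holomorphic there, and the chain rule gives $|F'|\le(C\Lambda)^L$.

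Suppose instead that $L=2$. Up to a constant, $F(t)=\sum_i a_i\sigma(w_it+b_i)$, where $a_i,w_i$ are entries of $\theta$ and the $b_i$ are real. Take $m=\lceil p\rceil$. Cauchy's estimate bounds $|\sigma^{(m)}|$ by a constant $\Lambda_m$ on $|\operatorname{Im}z|\le\beta/2$. For $|\operatorname{Im}t|<\beta/(2C)$,

$$|F^{(m)}(t)|\le\Lambda_m\sum_i\max\{|a_i|,|w_i|\}^{m+1}\le\Lambda_mC^{m+1}.$$

If the lemma were false, there would be such functions $F_I$, $I\ge1$, with $|F_I(s_i)|\le1/I$ for $i\le I$ and $|F_I(1)|\ge\xi$. On the strip, $F_I$ differs from its Taylor polynomial of degree $m-1$ at $0$ by at most $M|t|^m/m!$. For $I\ge m$, these polynomials are uniformly bounded at $s_1,\dots,s_m$, so their coefficients are bounded. Thus $(F_I)$ is locally bounded.

By Montel's theorem, a subsequence converges locally uniformly to a holomorphic function. The limit vanishes at every $s_i$, and these points accumulate at $0$, so it is identically zero. This contradicts $|F_I(1)|\ge\xi$. ∎

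The last lemma handles strongly regularized networks.

**Lemma 3.** *Let $t_*>0$. There is $\Lambda_0\ge1$ such that every $\theta\in\Theta_j$, for every $j$, has a constant competitor $\mu\in[0,t_*]$ for which either $\mu=t_*$ or $f_\theta$ is $\Lambda_0\mu$-Lipschitz on $\mathcal X$.*

*Proof.* Suppose $p\le2$, and take $\mu=\min\{t_*,R_j,|\theta|_p\}$, realized by the output bias alone. Let $D\ge1$ bound $P_j^{1/p}$ over the finitely many $j$ with $R_j<t_*$. If $\mu<t_*$, then $|\theta|_p\le D\mu$. By the chain rule, the Lipschitz constant of $f_\theta$ is then at most $(\Lambda\max\{1,Dt_*\})^{L-1}D\mu$.

Suppose instead that $L=2$, and write $f_\theta(x)=b+\sum_ia_i\sigma(w_i\cdot x+b_i)$. If $|\theta|_\infty\ge t_*$, the output bias realizes the competitor $\mu=t_*$. Otherwise, put $u_i=\max\{|w_i|_\infty,|b_i|\}<t_*$ and $\omega(u)=\max_{|t|\le u}|\sigma(t)|$. There is a constant $D$ such that

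$$u\max_{|t|\le(d+1)u}|\sigma'(t)|\le D\,\omega(u),\qquad0\le u\le t_*.$$

Indeed, if $\sigma$ vanishes to order $k\ge0$ at $0$, then on this interval $\omega(u)$ is at least a positive multiple of $u^k$, while the left side is $\mathcal O(u^{\max\{k,1\}})$. Hence $f_\theta$ is $\sqrt d\,DA$-Lipschitz on $\mathcal X$, where $A=\sum_i|a_i|\omega(u_i)$.

Now set $b$ and all $w_i$ to zero, and replace $b_i$ by a maximizer of $|\sigma|$ on $[-u_i,u_i]$. By changing the signs of the $a_i$ and shrinking them, we realize any constant in $[0,A]$. Neither $|\theta|_p$ nor $|\theta|_\infty$ increases. We may therefore take $\mu=\min\{t_*,A\}$. ∎

### 5.2 Construction of the distributions

The two lower bounds share one construction. Let $t_*=t_\delta$ and $B=\max\{1,t_*\}$. Take $\kappa$ from (B3)(b) with $u=\delta$, and $\Lambda_0$ from Lemma 3. Let $\Lambda_\ell\ge1$ be a Lipschitz constant of $\ell$ on $\{|t|\le\Lambda_0\sqrt d\,t_*\}$, and set

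$$r=\frac{\kappa}{4\Lambda_0\Lambda_\ell},\qquad\gamma_0=\frac{\kappa}{16\sqrt d\,\Lambda_0\Lambda_\ell}.$$

**The atoms.** Define

$$o=(\tfrac12,1),\qquad z_0=(\tfrac12+r,1),\qquad z_k=(1,2^{-k}),\qquad H_k=\{x_2=2^{-k}\}\quad(k\ge1).$$

Choose disjoint finite sets $V_k\subset\{(s,0):\frac34\le s\le1\}$ for $k\ge2$. For Theorem 1, take $|V_k|=\lceil24k^3/(1-\delta)\rceil$. For Theorem 2, take $V_k=\emptyset$.

We define thresholds $C_k$ and finite sets $A_k\subset H_k$ recursively, starting from $C_1=B$. At step $k\ge2$, the set

$$T_k=\{o,z_0,\dots,z_{k-2}\}\ \cup\bigcup_{1\le i\le k-2}A_i\ \cup\bigcup_{2\le i\le k+1}V_i$$

is already known and avoids $H_{k-1}\cup H_k$. Let $C_k\ge C_{k-1}+1$ be a constant given by Lemma 1 for $B,H_{k-1},H_k,T_k$. Let $I_{k-1}$ and $\varepsilon_{k-1}$ be given by Lemma 2 for $C=C_k$ and $\xi=t_*$, and put

$$A_{k-1}=\{(s_i,2^{-(k-1)}):1\le i\le I_{k-1}\}.$$

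The recursion is not circular. The competitors of Lemma 1 are constant on the whole of $H_{k-1}$ and $H_k$, so $C_k$ does not depend on $A_{k-1}$ or $A_k$.

We group the atoms into levels:

$$S_0=\{o\},\qquad S_1=A_1,\qquad S_k=A_k\cup\{z_{k-2}\}\cup V_k\quad(k\ge2).$$

For $k\ge2$ we then have

$$T_k\cup A_{k-1}\cup A_k=S_{\le k}\cup V_{k+1}.\tag{3}$$

**The labels.** Put $u_0=u_1=\delta$. For Theorem 2, let $u_k=\delta$ for all $k$. For Theorem 1, choose $u_k\in[\delta,1)$ with

$$1-u_k\le\min\{2^{-k^2},\,1/(2I_k)\}\qquad(k\ge2).\tag{4}$$

In both cases there is a smooth $\phi:[0,1]\to[\delta,1]$ with $\phi(2^{-k})=u_k$ for all $k\ge0$. For Theorem 2, it is constant. For Theorem 1, take

$$\phi(h)=1-\sum_{k\ge0}(1-u_k)\,\chi(2^kh-1),$$

where $\chi$ is smooth, $[0,1]$-valued, supported in $(-\frac14,\frac14)$, and $\chi(0)=1$. The terms have disjoint supports, and by (4) the series converges in every $\mathcal C^m$.

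Let $\psi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac12+r,1]$. Define

$$\eta(x)=\psi(x_1)\phi(x_2)-\delta\,(1-\psi(x_1)).$$

Thus $\eta$ equals $\delta$ at $o$, $u_k$ on $A_k$, and $-\delta$ on all $z_k$ and $V_k$. At an atom $x$, let $f^*(x)\in[-B,B]$ be the minimizer of $Q_{\eta(x)}$. On $A_k$ it equals $c_k:=t_{u_k}\in[t_*,B]$.

**The masses.** We choose integers $n_1<n_2<\cdots$ successively. The atoms of $S_k$, $k\ge1$, receive the masses

$$\rho_X(a)=m_k:=\frac1{k^2I_kn_k}\ \ (a\in A_k),\qquad\rho_X(z_{k-2})=\frac k{n_k},\qquad\rho_X(v)=\frac1{n_k}\ \ (v\in V_k),$$

and $o$ receives the remaining mass. Put

$$\Delta_k=\inf_{|t-c_k|\ge\varepsilon_k}Q_{u_k}(t)-Q_{u_k}(c_k),\qquad M_k=\max_{|t|\le C_k}\ell(t),\qquad\gamma_k=m_k\min\Big\{1,\frac{\Delta_k}{5M_k}\Big\}.$$

These numbers are positive by (B3). We require $n_k$ to be so large that $\rho_X(S_k)\le\gamma_{k-1}/2$. Then $\gamma_k\le\gamma_{k-1}/2$, and so

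$$\rho_X(S_{>k})\le\gamma_k\quad(k\ge0),\qquad \rho_X(o)\ge\tfrac12\ge\rho_X(z_0)\ge\rho_X(z_1)\ge\cdots.\tag{5}$$

Sections 5.4 and 5.5 impose further lower bounds on $n_K$. These depend only on the atoms, the labels, $n_1,\dots,n_{K-1}$ and, for Theorem 2, the sequence $(b_n)$. They can therefore be met recursively.

### 5.3 Errors along the regularization path

Call a probability measure $\nu$ on $\mathcal X\times\{-1,1\}$ *$k$-faithful* if

$$\nu(x,y)\ge(1-\gamma_k)\,\rho(x,y)\qquad\text{for all }x\in S_{\le k},\ y=\pm1.$$

**Proposition 1.** *Let $k\ge1$ and let $\nu$ be $k$-faithful. If $\theta$ is $\nu$-efficient and $|\theta|_p\le C_{k+1}$, then $f_\theta$ misclassifies one of $o,z_0,\dots,z_k$. In particular, $\mathcal E(f_\theta)\ge\delta(k+2)/n_{k+2}$.*

*Proof.* For each $0\le i\le k$, the measure $\nu$ is also $i$-faithful. By (5), we can write

$$\nu=(1-\gamma_i)\,\rho|_{S_{\le i}\times\{\pm1\}}+\nu_i,\tag{6}$$

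where $\nu_i$ is nonnegative and has total mass at most $2\gamma_i$. Let $f=f_\theta$, and let $\mu$ be the constant competitor from Lemma 3.

*Case 1: $\mu<t_*$.* Suppose that neither $o$ nor $z_0$ is misclassified, so that $f(o)>0>f(z_0)$. Since $f$ is $\Lambda_0\mu$-Lipschitz and vanishes between these points, we have $\mu>0$, $f(o)\le\Lambda_0r\mu$, and $|f|\le\Lambda_0\sqrt d\,\mu$ on $\mathcal X$. By (B3)(b),

$$Q_\delta(f(o))-Q_\delta(\mu)\ge\kappa\mu-\Lambda_\ell\Lambda_0r\mu=\tfrac34\kappa\mu.$$

Using (6) with $i=0$, and $\gamma_0\le1/16$, we get

$$\mathcal L_\nu(f)-\mathcal L_\nu(\mu)\ge(1-2\gamma_0)\tfrac34\kappa\mu-4\gamma_0\Lambda_\ell\Lambda_0\sqrt d\,\mu\ge\big(\tfrac{21}{32}-\tfrac14\big)\kappa\mu>0.$$

This contradicts efficiency.

*Case 2: $\mu=t_*$.* Let $i\in\{1,\dots,k\}$ be the smallest index with $|\theta|_p\le C_{i+1}$. There is a competitor $g$ with $g=f^*$ on $S_{\le i}$ and $\sup_{\mathcal X}|g|\le C_i$. If $i=1$, take the constant $t_*$. If $i\ge2$, then $|\theta|_p>C_i$, and we use Lemma 1 and (3). Efficiency, (6) and $\ell\ge0$ give

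$$0\ge\mathcal L_\nu(f)-\mathcal L_\nu(g)\ge(1-\gamma_i)\sum_{x\in S_{\le i}}\rho_X(x)\big[Q_{\eta(x)}(f(x))-Q_{\eta(x)}(f^*(x))\big]-2\gamma_iM_i.$$

Every term of the sum is nonnegative. Hence, for $a\in A_i$,

$$Q_{u_i}(f(a))-Q_{u_i}(c_i)\le4\gamma_iM_i/m_i<\Delta_i,$$

and therefore $|f(a)-c_i|<\varepsilon_i$. Since $|\theta|_p\le C_{i+1}$, Lemma 2 gives $f(z_i)>c_i-t_*\ge0$. But $\eta(z_i)=-\delta$, so $z_i$ is misclassified.

The bound on the excess risk follows from (1) and (5). ∎

*Proof of Corollary 1.* The measure $\rho$ is $k$-faithful for every $k$, and $C_k\to\infty$. This proves the first claim.

For the second, comparison with $\theta=0$ shows that every solution of (2) has $|\widehat\theta|_p^p\le\ell(0)/\lambda$. Fix $k$ with $C_{k+1}^p\ge\ell(0)/\lambda$. By the strong law of large numbers, $\widehat\rho_n$ is almost surely $k$-faithful for all large $n$, and Proposition 1 applies. ∎

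### 5.4 Proof of Theorem 1

Fix $K\ge4$ and write $n=n_K$. Let $N(x)$ be the number of observations at the atom $x$, and $\bar y(x)$ their mean label, with $\bar y(x)=\eta(x)$ if $N(x)=0$. Let $U$ be the number of points of $V_K$ that are observed exactly once and carry the label $+1$. Put

$$Z=\sum_{a\in A_{K-2}\cup A_{K-1}}N(a)\big(\bar y(a)-\eta(a)\big)^2+4N(z_{K-2}).$$

Consider the following four events:

1. $\widehat\rho_n$ is $(K-2)$-faithful;
2. no observation falls in $A_K\cup S_{>K}$;
3. $Z\le K^3$;
4. $U\ge2K^3$.

**Probabilities of the events.** By Chebyshev's inequality, the faithfulness condition at $(x,y)$ fails with probability at most $1/(n\gamma_{K-2}^2\rho(x,y))$. The finitely many masses involved have a positive lower bound fixed before $n_K$, since $|\eta|<1$ at every atom and $\rho_X(o)\ge\frac12$. We choose $n_K$ so large that the first event fails with probability at most $K^{-2}$.

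The second event fails with probability at most $n(\rho_X(A_K)+\gamma_K)\le2K^{-2}$.

Conditionally on $N(a)\ge1$, the term of $Z$ indexed by $a$ has mean $1-\eta(a)^2$. By (4), $\mathbb EZ\le2+4K\le5K$. So the third event fails with probability at most $5K^{-2}$.

For the fourth event, put $q=(1-\delta)/2$. A given point of $V_K$ is counted in $U$ with probability $q_1=q(1-1/n)^{n-1}\ge q/3$, so $\mathbb EU\ge4K^3$. Two given points are both counted with probability

$$q^2(1-1/n)(1-2/n)^{n-2}\le q_1^2\,\frac n{n-1}.$$

Since $\mathbb EU\le|V_K|\le n-1$, it follows that $\operatorname{Var}U\le\mathbb EU+(\mathbb EU)^2/(n-1)\le2\,\mathbb EU$. By Chebyshev's inequality, the fourth event fails with probability at most $8/\mathbb EU\le2K^{-3}$.

These bounds are summable in $K$. By the Borel–Cantelli lemma, almost surely all four events hold for all large $K$.

**The excess risk on these events.** Let $\theta$ be $\widehat\rho_n$-efficient. If $|\theta|_p\le C_{K-1}$, Proposition 1 with $k=K-2$ gives $\mathcal E(f_\theta)\ge\delta K/n$.

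Suppose $|\theta|_p>C_{K-1}$. Lemma 1 gives a competitor $g$ that equals $u_{K-2}$ on $H_{K-2}$, $u_{K-1}$ on $H_{K-1}$, and $\bar y$ on $T_{K-1}$. Write $\widetilde f$ for $f$ or $\operatorname{clip}f$, according to the loss. Up to a term that does not depend on $f$,

$$n\mathcal L_{\widehat\rho_n}(f)=\sum_xN(x)\big(\widetilde f(x)-\bar y(x)\big)^2.$$

By (3) and the second event, all observations lie in $T_{K-1}\cup A_{K-2}\cup A_{K-1}\cup\{z_{K-2}\}$. For $f=g$, the sum is therefore at most $Z$. Efficiency yields

$$\sum_xN(x)\big(\widetilde f_\theta(x)-\bar y(x)\big)^2\le Z\le K^3.$$

Each point counted in $U$ has $\bar y=1$ and $\eta=-\delta$. If it is not misclassified, it contributes more than $1$ to this sum. Hence at least $U-K^3\ge K^3$ points of mass $1/n$ are misclassified, and $\mathcal E(f_\theta)\ge\delta K^3/n$.

In both cases $\mathcal E(f_\theta)\ge\delta K/n$. Taking the infimum over $j$ and $\theta$ proves the theorem. ∎

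### 5.5 Proof of Theorem 2

By (B3)(c) and (d), there are $D,\xi>0$ such that

$$Q_v(t_*)-\inf Q_v\le D(v-\delta)^2\ \text{ whenever }(v-\delta)^2\le\xi,\qquad D\xi<\inf_{t\le0}\ell(t)-\ell(t_*).\tag{7}$$

Fix $K\ge3$. Write $n=n_K$, $S=S_{\le K-1}$ and $z=z_{K-2}$, and define $N(x)$ and $\bar y(x)$ as in Section 5.4. Let $G_K$ be the event that:

1. exactly one observation falls outside $S$, and it is $(z,+1)$;
2. $N(x)\ge(1-\gamma_{K-2}/2)\,n\rho_X(x)$ for all $x\in S$;
3. $N(x)(\bar y(x)-\eta(x))^2\le\xi/|S|$ for all $x\in S$.

**Probability of the event.** In this paragraph, "large $n$" refers to a threshold fixed before $n_K$. Such a threshold exists because the masses of the atoms of $S$ have a positive lower bound that does not depend on $n_K,n_{K+1},\dots$.

The mass outside $S$ is at most $\min\{\frac12,(K+1)/n\}$. Since $1-t\ge e^{-2t}$ on $[0,\frac12]$, the first condition has probability at least $\frac{1-\delta}2e^{-2(K+1)}$. Given this condition, the other $n-1$ observations are i.i.d. from $\rho$ conditioned on $S$. By Chebyshev's inequality, the second condition then has conditional probability at least $\frac12$ for large $n$. Given the counts, the labels at different atoms are independent. By the central limit theorem, there is $q_K>0$, depending only on $\delta$ and $\xi/|S|$, such that each inequality in the third condition has probability at least $q_K$ once $N(x)$ is large. Thus, for large $n$,

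$$\mathbb P(G_K)\ge\pi_K:=\tfrac{1-\delta}4\,e^{-2(K+1)}\,q_K^{|S|}.$$

The number $\pi_K$ does not depend on $n_K$. Since $nb_n\to0$, we can also require that $n_Kb_{n_K}\le\delta\pi_K$. Finally, $\widehat\rho_n(x,y)=N(x)(1+y\bar y(x))/(2n)$, so for large $n$ the last two conditions imply that $\widehat\rho_n$ is $(K-2)$-faithful.

**The excess risk on this event.** Let $\theta$ be $\widehat\rho_n$-efficient. If $|\theta|_p\le C_{K-1}$, Proposition 1 gives $\mathcal E(f_\theta)\ge\delta K/n$.

Otherwise, Lemma 1 and (3) give a competitor $g$ with $g=f^*$ on $S$ and $g=t_*$ on $H_{K-2}$. In particular, $g(z)=t_*$. On $G_K$, every function $f$ satisfies

$$n\mathcal L_{\widehat\rho_n}(f)=\sum_{x\in S}N(x)\,Q_{\bar y(x)}(f(x))+\ell(f(z)).$$

Efficiency, (7) and the symmetry $Q_{-v}(t)=Q_v(-t)$ give

$$\ell(f_\theta(z))-\ell(t_*)\le\sum_{x\in S}N(x)\big[Q_{\bar y(x)}(f^*(x))-\inf Q_{\bar y(x)}\big]\le D\xi.$$

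By (7), this forces $f_\theta(z)>0$. So $z$ is misclassified, and again $\mathcal E(f_\theta)\ge\delta K/n$.

We conclude that $\mathbb E[\mathcal E^\star_{n_K}]\ge\pi_K\delta K/n_K\ge Kb_{n_K}$ for all $K\ge3$. ∎

### 5.6 Proof of Theorem 3

We first approximate $\eta$ by a Fourier and quadrature argument in the style of Mhaskar and Micchelli (1995). Extend $\eta$ to a smooth $2\pi$-periodic function on $\mathbb R^d$. Its Fourier coefficients are absolutely summable, and keeping the frequencies $|k|_\infty\le N$ leaves a uniform error $\mathcal O(N^{-A})$ for every $A$.

The function $\varphi(t)=\sigma(t+1)-\sigma(t-1)$ is a Schwartz function. Its Fourier transform satisfies $\widehat\varphi(1)=2\sin(1)\,\widehat{\sigma'}(1)\ne0$. With $h=2\pi/N$, Poisson summation gives

$$h\sum_{m\in\mathbb Z}e^{imh}\varphi(t-mh)=\sum_{l\in\mathbb Z}\widehat\varphi(1+lN)\,e^{i(1+lN)t}=\widehat\varphi(1)e^{it}+\mathcal O(N^{-A}).$$

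For $|t|\le dN$, discarding the terms with $|m|>dN^2$ adds an error $\mathcal O(N^{-A})$. Substitute $t=k\cdot x$ in the truncated Fourier series and take real parts. This gives a depth-$2$ network with $\mathcal O(N^{d+2})$ neurons, parameters of size $\mathcal O(N)$, and uniform error $\mathcal O(N^{-A})$ on $\mathcal X$. Taking $N$ to be the integer part of a sufficiently small power of $j$, we obtain

$$\inf_{\theta\in\Theta_j}\ \sup_{\mathcal X}|\operatorname{clip}f_\theta-\eta|=\mathcal O(j^{-A})\qquad\text{for every }A>0.$$

We now use the standard oracle inequality for bounded least squares (a consequence of Györfi et al., 2002, Theorem 11.4). If $|Y|\le1$ and a class $\mathcal F$ of $[-1,1]$-valued functions has a uniform $1/n$-cover of size $M$, then an empirical minimizer $\widehat f$ satisfies

$$\mathbb E\|\widehat f-\eta\|_{L^2(\rho_X)}^2\le2\inf_{f\in\mathcal F}\|f-\eta\|^2_{L^2(\rho_X)}+C\,\frac{1+\log M}n,$$

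where $C$ is an absolute constant.

Apply it to $\mathcal F=\{\operatorname{clip}f_\theta:\theta\in\Theta_j\}$. There are $\mathcal O(j)$ parameters, and both $R_j$ and the Lipschitz constant of $\theta\mapsto f_\theta$ are bounded by polynomials in $j$. Hence $\log M=\mathcal O(j\log(nj))$. If $\delta$ is the hard margin, (1) gives $\mathcal E(f)\le\delta^{-2}\|\operatorname{clip}f-\eta\|_{L^2(\rho_X)}^2$. Therefore

$$\mathbb E\,\mathcal E(f_{\widehat\theta})=\mathcal O\Big(j^{-2A}+\frac{j\log(nj)}n\Big).$$

Taking $j=\lceil n^{\epsilon/2}\rceil$ and $A=1/\epsilon$ completes the proof. ∎
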